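\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cW}{\mathcal W}
\newcommand{\bp}{\widetilde\nabla}

\begin{document}

\title{On the Limits of Global Optimality in Model-Agnostic Meta-Learning: Backpropagation Can Unlearn an Optimal Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}
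\maketitle

\begin{abstract}
Model-agnostic meta-learning (MAML) trains an initialization by differentiating through a step of gradient descent. For two-layer ReLU networks of width $m$, Wang, Cai, Yang and Wang give an optimality bound that is informative within distance $o(m^{1/6})$ of the random initialization. Their analysis, like automatic differentiation, treats the second derivative of the ReLU as zero. We show that the resulting algorithm admits no vanishing optimality gap at distances of order $\sqrt m$, however wide the network is. On four slightly perturbed sinusoids, with a suitable inner stepsize, the random initialization is globally optimal up to $o(1)$. Meta-training then drives the loss after adaptation above the loss of always predicting zero, and keeps it there for all but a vanishing fraction of order $m^{1.1}$ iterations. For every inner stepsize $\eta>0$, meta-training raises the loss by at least a constant multiple of $\eta^2$. These results hold with high probability, at finite width and in discrete time, with exact expectations or large batches. The proof identifies a second energy that the algorithm approximately descends, and for which the optimal initialization lies near a saddle. A complementary upper bound shows that $\sqrt m$ is the critical radius for subtasks closed under negation.
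\end{abstract}

\section{Introduction}

Model-agnostic meta-learning (MAML) \citep{finn} looks for a parameter from which one step of gradient descent solves each of several subtasks well. The average loss after this step is called the meta-objective. For neural networks it is nonconvex, and its gradient involves the Hessian of the risk of each subtask.

\citet{wang} bound the optimality gap of the stationary points of MAML. For supervised learning with a two-layer ReLU network of width $m$, their Corollary 5.4 contains a stationarity term, an approximation term, and a term of order $R^{3/2}m^{-1/4}$, where $R$ bounds the distance from the random initialization. The last term vanishes only if $R=o(m^{1/6})$. Changing the features of such a network, which is a main purpose of meta-learning, takes $R$ of order $\sqrt m$. It is natural to ask whether a better analysis could reach this scale. One step of their proof bears on this question. In \S B.5 they take the second derivative of the network to be zero, since its kinks are met with probability zero, and they state that this has no effect on convergence. Automatic differentiation follows the same convention. We call the resulting method \emph{backpropagated MAML}.

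We show that no analysis can reach this scale, and that the convention alone can make meta-training fail. We construct four smooth, noiseless regression subtasks that the randomly initialized network solves almost exactly in one step. Any method that never increases the meta-objective remains almost globally optimal on them. Backpropagated MAML instead moves to parameters from which adaptation is worse than predicting zero. The network has enough representation power, and it does not have to escape a bad local minimum, since it starts at a near-optimal point.

\vskip4pt
\noindent{\bf Challenge.} A biased gradient need not harm training. To prove that this one does, we have to follow the trajectory itself.
\begin{itemize}
\item The omitted part of the Hessian is block diagonal, and a typical block has norm $O(m^{-1/2})$. Its effect accumulates over roughly $m$ iterations, during which linearization at the initial parameter breaks down.
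\item As $m\to\infty$, the interaction between neurons becomes discontinuous. Moreover, the rate at which a neuron turns is inversely proportional to its squared norm, and has infinite mean in our example. The usual mean-field arguments for Lipschitz interactions do not apply.
\item To exceed the loss of the zero predictor, the instability must be followed well beyond its linear phase.
\end{itemize}

\vskip4pt
\noindent{\bf Contribution.} First, we prove a width-independent lower bound on the loss \emph{added} by backpropagated MAML, for every inner stepsize and from the standard random initialization (Theorem \ref{thm:main}). At one stepsize, the loss goes from nearly zero to more than that of the zero predictor. Second, we extend this to automatic differentiation on finite batches (Corollary \ref{cor:batch}). Third, for subtasks closed under negation, we show that every iterate in a ball of radius $o(\sqrt m)$ is asymptotically optimal in that ball (Theorem \ref{thm:upper}). The radius in our lower bound is therefore of the smallest possible order for this class.

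\vskip4pt
\noindent{\bf Related Work.} \citet{fallah} prove that MAML converges to stationary points for smooth losses. \citet{hwang} prove global convergence for wide networks on a finite sample, in a regime where the parameter stays close to its initial value. \citet{collins} establish feature learning for linear networks. On the negative side, \citet{molybog} exhibit spurious local minima of the meta-objective. First-order MAML, which discards the whole Hessian \citep{finn,nichol}, can stall at points with nonzero meta-gradient \citep{fallah,beik}. These results describe ways in which meta-training fails to reach a good parameter. In our example, the method that keeps the second-order term leaves a near-optimal parameter and loses the entire benefit of adaptation.

The omitted curvature is not our discovery. The population Hessian of a two-layer ReLU network is computed, for Gaussian inputs, by \citet{safran}. The closest earlier work is that of \citet{dauphin}, who point out that automatic differentiation drops a Dirac term from the Hessian, and show experimentally that this degrades training with gradient penalties. See also \citet{li} on the sensitivity of finite ReLU training runs. What we add is a proof of what the omission does to the meta-training trajectory. We know of no earlier lower bound of this kind.

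We view neurons as interacting particles, as do \citet{mei} and \citet{chizat}, but we do not pass to a limit. Proving instability with an indefinite Lyapunov function is the method of \citet{chetaev}. The symmetrization that handles the discontinuous interaction is borrowed from vortex dynamics \citep{delort,schochet}.

\vskip4pt
\noindent{\bf Notation.} We write $[n]=\{1,\ldots,n\}$ and $i=\sqrt{-1}$. The $r$-th block of $\theta\in\RR^{md}$ is $[\theta]_r\in\RR^d$. The Euclidean norm is $\|\cdot\|$. For functions, $\|\cdot\|_1$ and $\|\cdot\|_\rho$ are the $L_1(\rho)$- and $L_2(\rho)$-norms, and $\|\cdot\|_\infty$ is the supremum norm. The average over the subtasks is $\avg_j$, and $\EE_s$ is the expectation over $s$ uniform on $[-1,1]$. We set $\sgn 0=0$.

\section{Background}

We recall the setting of neural meta-supervised learning in \citet[\S5]{wang}.

\subsection{Neural Network}

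Let $m=2N$, and let $b_r=1$ and $b_{r+N}=-1$ for $r\in[N]$. With $\sigma(u)=\max\{u,0\}$, the network and its feature mapping are
\[
f(x;\theta)=\frac1{\sqrt m}\sum_{r=1}^m b_r\,\sigma([\theta]_r^\top x),\qquad
[\phi_\theta(x)]_r=\frac{b_r}{\sqrt m}\ind\{[\theta]_r^\top x>0\}\,x .
\]
The initial parameter $\theta_0$ has blocks $[\theta_0]_r=[\theta_0]_{r+N}\sim \mathcal N(0,I_d/d)$, independently over $r\in[N]$. It lies in the paired subspace
\[
\cW=\{\theta:[\theta]_r=[\theta]_{r+N}\text{ for all }r\in[N]\},
\]
on which $f(\cdot;\theta)=0$. Inputs are drawn from a distribution $\rho$ on the unit ball that satisfies the following condition, which is Assumption 5.3 of \citet{wang}.

\begin{assumption}[Anti-Concentration]\label{asu}
There is a constant $c_\rho$ such that $\rho(\{x:|w^\top x|\le u\})\le c_\rho u/\|w\|$ for all $w\ne0$ and $u>0$.
\end{assumption}

\subsection{Meta-Supervised Learning}

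Subtask $j\in[n]$ has a bounded label function $y_j$. Its risk and the gradient of its risk are
\[
R_j(\theta)=\|f(\cdot;\theta)-y_j\|_\rho^2,\qquad
\nabla R_j(\theta)=2\EE_\rho\bigl[(f(x;\theta)-y_j(x))\phi_\theta(x)\bigr].
\]
The second formula serves as a definition if a block of $\theta$ vanishes. For an inner stepsize $\eta>0$, the adapted parameters and the meta-objective are
\[
\theta^j=\theta-\eta\nabla R_j(\theta),\qquad L(\theta)=\avg_jR_j(\theta^j).
\]
We call the subtasks \emph{sign-symmetric} if their label functions come in pairs $y,-y$.

\section{Lower Bound for Neural Meta-Supervised Learning}

In this section, we specify the algorithm and the subtasks, and then state the lower bound.

\subsection{Problem Setup and Algorithm}

Backpropagated MAML with outer stepsize $\alpha$ starts at $\theta_0$ and iterates
\begin{equation}\label{eq:alg}
\theta_{\ell+1}=\theta_\ell-\alpha\bp L(\theta_\ell),\qquad
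\bp L(\theta)=\bigl(I-2\eta\,\EE_\rho[\phi_\theta\phi_\theta^\top]\bigr)\avg_j\nabla R_j(\theta^j).
\end{equation}
This is the meta-gradient used in \citet[\S B.5]{wang}. The true gradient has $\nabla^2R_j(\theta)$ in place of $2\EE_\rho[\phi_\theta\phi_\theta^\top]$. To see the difference, define
\[
G[g](w)=\EE_\rho\bigl[g(x)\ind\{w^\top x>0\}\,x\bigr].
\]
The integrand has zero derivative in $w$ almost everywhere, but $G[g]$ is not constant. The omitted part of $\nabla^2R_j(\theta)$ has the diagonal blocks $2b_rm^{-1/2}\nabla G[g]([\theta]_r)$ with $g=f(\cdot;\theta)-y_j$.

Set $h=2\eta/\sqrt m$, $\tau=4\eta\alpha/m$, $G_j=G[y_j]$, and $w^{j,s}=w+shG_j(w)$ for $s\in[-1,1]$.

\begin{proposition}[Dynamics of Paired Neurons]\label{prop:pair}
Let the subtasks be sign-symmetric, and let $\theta\in\cW$ have first $N$ blocks $w_1,\ldots,w_N$. Then
\begin{equation}\label{eq:adapted}
f(x;\theta^j)=\frac{\eta}{Nh}\sum_{r=1}^N\bigl[\sigma(x^\top w_r^{j,1})-\sigma(x^\top w_r^{j,-1})\bigr]
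=\frac{2\eta}{N}\sum_{r=1}^N\EE_s\bigl[\ind\{x^\top w_r^{j,s}>0\}\bigr]x^\top G_j(w_r).
\end{equation}
The update \eqref{eq:alg} preserves $\cW$ and maps $w_r$ to $w_r+\tau V_r$, where
\begin{equation}\label{eq:V}
V_r=\avg_j\frac{G[e_j](w_r^{j,1})-G[e_j](w_r^{j,-1})}{2h},\qquad e_j=y_j-f(\cdot;\theta^j).
\end{equation}
Moreover, $\bp L(\theta)=\avg_j\nabla R_j(\theta^j)$.
\end{proposition}
\begin{proof}
The proof is in \S\ref{pf:pair}.
\end{proof}

By the last assertion, the part of the Hessian that backpropagation keeps has no effect on such subtasks. Our results thus apply to first-order MAML as well.

We now define the example. Let $d=2$, and let $\rho$ be uniform on the unit circle, so that Assumption \ref{asu} holds with $c_\rho=1$. We identify the input $x(\xi)=(\cos\xi,\sin\xi)^\top$ with its angle $\xi$. For a small $\delta>0$, the four label functions are
\begin{equation}\label{eq:tasks}
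\pm\sqrt2\,(\cos4\xi+\delta\cos6\xi),\qquad \pm\sqrt2\,(\sin4\xi+\delta\sin6\xi).
\end{equation}
The zero predictor has risk $1+\delta^2$ on each subtask. We measure the inner stepsize by
\[
\kappa=\eta/\eta_*,\qquad \eta_*=225\pi^2/34 .
\]
Here $\eta_*$ is the stepsize at which the infinitely wide random network fits frequency $4$ in one step.

\subsection{Theoretical Results}

\begin{theorem}[Meta-Training Increases the Loss]\label{thm:main}
For every $\eta>0$, there are constants $\delta_0,C>0$ with the following property. Let $0<\delta\le\delta_0$, let $m\ge\delta^{-10}$ be even, let $\alpha\in(0,1]$, and set $T=\lceil m/(\alpha\delta)\rceil$. Run \eqref{eq:alg} on the subtasks \eqref{eq:tasks}. With probability at least $1-Cm^{-1/2}$, the following statements hold.
\begin{enumerate}
\item[(i)] The initial loss satisfies $L(\theta_0)\le(1-\kappa)^2+C\delta^2$.
\item[(ii)] For all but at most $Cm\log(1/\delta)/\alpha$ of the iterations $\ell<T$,
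\[
L(\theta_\ell)\ge L(\theta_0)+1.005\,\kappa^2 .
\]
\item[(iii)] For all $\ell\le T$, we have $\|\theta_\ell-\theta_0\|\le3\sqrt m$.
\item[(iv)] There is a set $\cI\subseteq[N]$ of size at least $(1-5\delta^2)N$ such that
\[
\frac1T\sum_{\ell<T}\ m\sum_{r\in\cI}\bigl\|[\bp L(\theta_\ell)]_r\bigr\|^2\le C\delta .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in \S\ref{pf:main}.
\end{proof}

By (ii), all but an $O(\delta\log(1/\delta))$ fraction of the iterates have optimality gap at least $(\eta/\eta_*)^2$. This holds against any class of comparators that contains $\theta_0$. Neither a larger width nor a smaller outer stepsize reduces the gap. Statement (iv) shows that the iterates are on average nearly stationary in almost all neurons. The factor $m$ calibrates this statement to displacements of norm $\sqrt m$.

The conclusion is strongest at $\eta=\eta_*$. Taking $\delta=m^{-1/10}$, we obtain
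\[
L(\theta_0)=O(m^{-1/5}),\qquad\text{while}\qquad L(\theta_\ell)\ge1.005>1+\delta^2
\]
for all but an $O(m^{-1/10}\log m)$ fraction of the first $m^{1.1}/\alpha$ iterations. Since $L\ge0$, the initialization is globally optimal up to $O(m^{-1/5})$. So is every iterate of a method that never increases $L$, such as descent along the true gradient with a line search. Backpropagated MAML does worse than the zero predictor.

The mechanism is as follows. Let $\beta_r$ be the angle of $w_r$, and let $z_q$ be the average of $e^{-2iq\beta_r}$ over the neurons. Up to small errors, the loss satisfies
\[
L\ge(1-\kappa)^2+\kappa^2\bigl(7.40|z_1|^2+0.99|z_2|^2+4.37|z_3|^2+\cdots\bigr),
\]
with equality for uniformly spread angles. The algorithm, however, approximately descends the energy
\[
-\tfrac{16}7|z_1|^2+\tfrac{16}{21}|z_2|^2+\tfrac{272}{297}|z_3|^2+\cdots,
\]
which has exactly one negative coefficient. The neurons therefore align along an axis. The perturbation $\delta$ provides an initial push in this direction that dominates the errors due to finite width.

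The failure does not require exact expectations. In the \emph{batch version} of \eqref{eq:alg}, each iteration draws two fresh, independent batches of $B$ inputs from $\rho$, shared by the four subtasks. The first replaces $\rho$ in $\theta^j$ and in $\EE_\rho[\phi_\theta\phi_\theta^\top]$. The second replaces $\rho$ in the outer gradient. This is the update that automatic differentiation computes.

\begin{corollary}[Finite Batches]\label{cor:batch}
If $B\ge m^2\log(m/\alpha)$, then Theorem \ref{thm:main} also holds for the iterates of the batch version.
\end{corollary}
\begin{proof}
The proof is in \S\ref{pf:batch}.
\end{proof}

We make no claim about iterations beyond $T$, or about $\delta=0$. Also, Theorem \ref{thm:main} does not contradict the inequality in Corollary 5.4 of \citet{wang}, whose last term is large at radius $\sqrt m$. It shows that their conclusion cannot be extended to this radius, and that their convention for the second derivative does affect convergence.

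\section{The Critical Radius}

In this section, we show that sign-symmetric subtasks cannot fail at a smaller scale. Corollary 5.4 of \citet{wang} is silent on such subtasks. Its approximation term involves a ratio whose denominator is proportional to the sum of the adapted residuals, and this sum vanishes on $\cW$. The following bound needs no approximation term. Let $\cB_R=\{\theta:\|\theta-\theta_0\|\le R\}$.

\begin{theorem}[Optimality Gap within a Ball]\label{thm:upper}
Let $d\ge2$, let Assumption \ref{asu} hold, and let the subtasks be sign-symmetric with $\|y_j\|_\infty\le Y$. For $1\le R\le\sqrt m$,
\[
\EE_{\theta_0}\Bigl[\,\sup_{\omega\in\cB_R\cap\cW}L(\omega)-\inf_{\theta\in\cB_R}L(\theta)\Bigr]\le C\,\frac R{\sqrt m}\sqrt{\log(em/R^2)},
\]
where $C$ depends only on $\eta$, $Y$ and $c_\rho$.
\end{theorem}
\begin{proof}
The proof is in \S\ref{pf:upper}.
\end{proof}

All iterates lie in $\cW$. Thus, if $R=o(\sqrt m)$, every iterate in $\cB_R$ is asymptotically optimal in $\cB_R$. The reason is that the features cannot change appreciably within such a ball. By Theorem \ref{thm:main}, the same statement is false for $R=3\sqrt m$ and every $\eta>0$. For this class, the guarantee ends at the scale at which feature learning begins.

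\appendix

\section{Proofs of Main Results}

Except in \S\ref{pf:upper} and \S\ref{pf:pair}, we work with the example \eqref{eq:tasks}. The positive constants $c$, $C$ and those in $O(\cdot)$ then depend only on $\eta$, and $\delta$ is small enough in terms of $\eta$. Since $m\ge\delta^{-10}$,
\[
h\le2\eta\delta^5,\qquad \tau\le4\eta\delta^{10},\qquad \tau/h\le2\delta^5,\qquad 4\eta/\delta\le T\tau\le C/\delta .
\]

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

To cover Corollary \ref{cor:batch} as well, we allow any update $w_r\leftarrow w_r+\tau\widetilde V_r$ on $\cW$ such that
\begin{equation}\label{eq:robust}
\|\widetilde V_r\|\le C/h\quad\text{for all }r,\qquad
\|\widetilde V_r-V_r\|\le\delta^3\quad\text{whenever }\|w_r\|>\delta .
\end{equation}
By \eqref{eq:adapted}, we have $\|e_j\|_\infty\le C$, so $\widetilde V_r=V_r$ is allowed.

\vskip4pt
\noindent{\bf Reduced System.} Let $\cI=\{r\in[N]:\|[\theta_0]_r\|\ge2\delta\}$ and $M=|\cI|$, and let $\avg_r$ be the average over $\cI$. A configuration $w=(w_r)_{r\in\cI}$ is \emph{admissible} if $\|w_r\|>\delta$ for all $r\in\cI$. For such $w$, define
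\begin{align*}
\hat f_j(x)&=\frac\eta h\avg_r\bigl[\sigma(x^\top w_r^{j,1})-\sigma(x^\top w_r^{j,-1})\bigr],
&\hat e_j&=y_j-\hat f_j,&\hat L&=\avg_j\|\hat e_j\|_\rho^2,\\
\bar f_j(x)&=2\eta\avg_r\ind\{x^\top w_r>0\}\,x^\top G_j(w_r),
&\bar e_j&=y_j-\bar f_j,&\bar L&=\avg_j\|\bar e_j\|_\rho^2 .
\end{align*}
Let $\hat V_r$ be given by \eqref{eq:V} with $\hat e_j$ in place of $e_j$.

Let $F(l)=(4l+1)/(l^2-1)$. For $q\ge1$, set
\begin{equation}\label{eq:coef}
a_q=F(4+2q)-F(4-2q)=\frac{10q}{4q^2-9}+\frac{6q}{4q^2-25},\qquad
\lambda_q=\frac{F(4+2q)^2+F(4-2q)^2}{F(4)^2}.
\end{equation}
Then $a_1=-16/7$, $c/q\le a_q\le C/q$ for $q\ge2$, and $\lambda_q\le C/q^2$. We also set
\begin{equation}\label{eq:p}
\gamma=\frac{8\eta}{225\pi^4},\qquad \kappa'=\frac{333}{833}\kappa,\qquad
p=\frac1{\pi^2\gamma a_1}\Bigl[\frac4{15}(1-\kappa')-\frac6{35}(1-\kappa)\Bigr].
\end{equation}
The bracket equals $2/21$ at $\kappa=0$ and increases with $\kappa$, so $p\neq0$. Let $\beta_r$ be the angle of $w_r$, and let $z_q=\avg_re^{-2iq\beta_r}$. Define $\zeta_1=z_1+p\delta$, $\zeta_q=z_q$ for $q\ge2$, and
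\[
\cE=\sum_{q\ge1}\frac{a_q}q|\zeta_q|^2,\qquad
\Lambda=\sum_{q\ge1}\lambda_q|\zeta_q|^2,\qquad
D=\Bigl(\sum_{q\ge1}\frac{|z_q|^2}{q^2}\Bigr)^{1/3}.
\]
These three functions of $w$ are bounded and continuous. We use five lemmas, which are proved in \S\ref{sec:aux}.

\begin{lemma}[Initialization]\label{lem:init}
With probability at least $1-Cm^{-1/2}$, the initial parameter satisfies
\[
M\ge(1-5\delta^2)N,\qquad \|\theta_0\|^2\le2m,\qquad \avg_r\|w_r\|^{-2}\le C\log(1/\delta),
\]
as well as $D^3\le\delta^4$ and $\bar L\le(1-\kappa)^2+C\delta^2$.
\end{lemma}

We work on this event. For $0\le t\le T\tau$, let $w_r(t)$ be the piecewise linear path with $w_r(\ell\tau)=[\theta_\ell]_r$.

\begin{lemma}[Reduction]\label{lem:red}
For all $r\in[N]$, we have $\|w_r(t)\|\le\|w_r(0)\|+3\delta$. For $r\in\cI$, we have $\|w_r(t)\|=\|w_r(0)\|+O(\delta^2)$, so $w(t)$ is admissible. For $r\in\cI$ and $\ell\tau<t<(\ell+1)\tau$,
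\[
\|\dot w_r\|\le\frac C{\|w_r\|}+\delta^3,\qquad
\|\dot w_r-\hat V_r(w(t))\|\le\frac{C\delta^2}{\|w_r\|}+C\delta^3,\qquad
|L(\theta_\ell)-\bar L(w(t))|\le C\delta^2 .
\]
\end{lemma}

\begin{lemma}[Loss]\label{lem:loss}
Every admissible configuration satisfies $\bar L\ge(1-\kappa)^2+\kappa^2\Lambda-C\delta$.
\end{lemma}

\begin{lemma}[Lyapunov Function]\label{lem:lyap}
The function $H=\eta\gamma\cE+\hat L-\bar L$ is locally Lipschitz on admissible configurations and satisfies $|H-\eta\gamma\cE|\le C\delta^4$. Along any admissible Lipschitz path, for almost every $t$,
\[
\dot H\le-4\eta\avg_r\hat V_r^\top\dot w_r+C(\delta D+\delta^4)\avg_r\frac{\|\dot w_r\|}{\|w_r\|}.
\]
\end{lemma}

\begin{lemma}[Speed at Small Loss]\label{lem:speed}
If an admissible configuration satisfies $\avg_r\|w_r\|^2\le3$, $\cE\le0$ and $\Lambda\le1.01$, then
\[
\bigl(\avg_r\|\hat V_r\|^2\bigr)^{1/2}\ge c|\zeta_1|-C(\delta D+\delta^4).
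\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemmas \ref{lem:init} and \ref{lem:red} give (i). They also give (iii), because $\|\theta_\ell\|+\|\theta_0\|\le(2\sqrt2+3\delta)\sqrt m$. Write $K=\log(1/\delta)$. By the same lemmas, $\avg_r\|w_r\|^2\le3$ and $\avg_r\|w_r\|^{-2}\le CK$ at all times. Hence
\begin{equation}\label{eq:slow}
\avg_r\|\dot w_r-\hat V_r\|^2\le CK\delta^4,\qquad
|\dot\zeta_1|\le2\avg_r\frac{\|\dot w_r\|}{\|w_r\|}\le CK .
\end{equation}
In Lemma \ref{lem:lyap}, apply $-2a^\top b=\|a-b\|^2-\|a\|^2-\|b\|^2$ to the first term, and the Cauchy--Schwarz and Young inequalities to the second. This yields
\begin{equation}\label{eq:diss}
\dot H\le-\eta\avg_r\|\dot w_r\|^2-2\eta\avg_r\|\hat V_r\|^2+CK(\delta D+\delta^2)^2 .
\end{equation}

\noindent{\bf Descent at Small Loss.} Initially $D^3\le\delta^4$, so $\zeta_1=p\delta+O(\delta^2)$, $\cE=a_1p^2\delta^2+O(\delta^3)$, and $\Lambda=O(\delta^2)$. Thus $H(0)\le-2c_0\delta^2$ for a constant $c_0>0$.

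Consider any time at which $H\le-c_0\delta^2$. Then $\eta\gamma\cE\le H/2<0$. Since $a_1$ is the only negative coefficient in $\cE$,
\begin{equation}\label{eq:cone}
|\zeta_1|^2\ge c|H|\ge cc_0\delta^2,\qquad \sum_{q\ge2}\frac{|z_q|^2}{q^2}\le C|\zeta_1|^2 .
\end{equation}
It follows that $|z_1|\le C|\zeta_1|$ and $D\le C|\zeta_1|^{2/3}$, and so $\delta D+\delta^2\le C\delta^{2/3}|\zeta_1|$. Since $K\delta^{4/3}$ is small, Lemma \ref{lem:speed} and \eqref{eq:diss} give
\begin{equation}\label{eq:descent}
\dot H\le-c|\zeta_1|^2\le-c'|H|\qquad\text{whenever }H\le-c_0\delta^2\text{ and }\Lambda\le1.01,
\end{equation}
where $c'>0$ is a constant.

\vskip4pt
\noindent{\bf Escape.} Until $\Lambda$ reaches $1.01$, the function $H$ decreases and $|H|$ grows exponentially, by \eqref{eq:descent}. Since $|H|\le C$, the first time $t_1$ with $\Lambda=1.01$ satisfies $t_1\le CK<T\tau$. By \eqref{eq:cone}, we have $\Lambda\le C|\zeta_1|^2$ at this time, so $|\zeta_1(t_1)|\ge c$. Recall that $|\zeta_1(0)|=O(\delta)$. By \eqref{eq:slow}, $|\zeta_1|$ is bounded below by a positive constant on a subinterval of $[0,t_1]$ of length at least $c/K$. Integrating \eqref{eq:descent} gives $H(t_1)\le-2c_1/K$ for a constant $c_1>0$.

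\vskip4pt
\noindent{\bf Persistence.} By \eqref{eq:diss}, we always have $\dot H\le CK\delta^2$. The integral of the positive part of $\dot H$ over $[0,T\tau]$ is therefore at most $CK\delta\le c_1/K$. Hence $H\le-c_1/K\le-c_0\delta^2$ on $[t_1,T\tau]$. On this interval, \eqref{eq:descent} gives $\dot H\le-c/K$ whenever $\Lambda\le1.01$. As $H$ is bounded, these times have total measure at most $CK$. Adding $[0,t_1]$, we conclude that
\[
\bigl|\{t\in[0,T\tau]:\Lambda(t)\le1.01\}\bigr|\le CK .
\]

Suppose that iteration $\ell$ violates the inequality in (ii). By (i) and Lemmas \ref{lem:red} and \ref{lem:loss}, we then have $\Lambda\le1.005+C\delta\le1.01$ throughout $(\ell\tau,(\ell+1)\tau)$. There are at most $CK/\tau$ such iterations, which proves (ii).

Finally, integrating \eqref{eq:diss} gives $\int_0^{T\tau}\avg_r\|\dot w_r\|^2\,dt\le C$. Statement (iv) follows from $T\tau\ge4\eta/\delta$, the identity $[\bp L]_r=-4\eta V_r/m$, and \eqref{eq:robust}.
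\end{proof}

\subsection{Proof of Corollary \ref{cor:batch}}\label{pf:batch}

\begin{proof}
Let $G^{\rm in}$ and $G^{\rm out}$ be the versions of $G$ for the two batches. The batches are shared by the subtasks, so the proof of Proposition \ref{prop:pair} applies unchanged. The update preserves $\cW$, and
\[
\widetilde V_r=\avg_j\frac{G^{\rm out}[\tilde e_j](\tilde w_r^{j,1})-G^{\rm out}[\tilde e_j](\tilde w_r^{j,-1})}{2h},\qquad
\tilde w_r^{j,\pm1}=w_r\pm hG^{\rm in}[y_j](w_r).
\]
Here $\tilde e_j$ is the residual after adaptation on the first batch. As in \eqref{eq:adapted}, $\|\tilde e_j\|_\infty\le C$, so $\|\widetilde V_r\|\le C/h$.

Apply Hoeffding's inequality to the first batch conditionally on the past, and to the second conditionally also on the first. For a large enough $C$, each of the bounds
\[
\|G^{\rm in}[y_j](w_r)-G_j(w_r)\|\le C/m,\qquad
\|(G^{\rm out}-G)[\tilde e_j](\tilde w_r^{j,\pm1})\|\le C/m
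\]
fails with probability at most $4(\alpha/m)^4$. There are $O(mT)=O(m^{2.1}/\alpha)$ such bounds over the whole run, so all of them hold with probability $1-O(1/m)$. In that case $\|\tilde e_j-e_j\|_\infty\le C/m$ by \eqref{eq:adapted}. If $\|w_r\|>\delta$, the angles of $\tilde w_r^{j,\pm1}$ and $w_r^{j,\pm1}$ differ by at most $Ch/(m\delta)\le C/m$. By \eqref{eq:Lip} below, $\|\widetilde V_r-V_r\|\le C/(mh)\le\delta^3$. This verifies \eqref{eq:robust}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}

\begin{proof}
Here constants depend on $\eta$, $Y$ and $c_\rho$. It suffices to treat one pair of subtasks $\pm y$. For $\theta\in\cB_R$, their adapted parameters are $\vartheta\pm\Delta$, where
\[
\vartheta=\theta-2\eta\,\EE_\rho[f(x;\theta)\phi_\theta(x)],\qquad \Delta=2\eta\,\EE_\rho[y(x)\phi_\theta(x)].
\]
Since $\|\phi_\theta(x)\|\le1$ and $|f(x;\theta)|\le R$, all the points $\vartheta+s\Delta$ with $|s|\le1$ lie in $\cB_{CR}$. Let $g_\theta^\pm=\frac12[f(\cdot;\vartheta+\Delta)\pm f(\cdot;\vartheta-\Delta)]$. By the parallelogram law,
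\[
L(\theta)=\|g_\theta^--y\|_\rho^2+\|g_\theta^+\|_\rho^2 .
\]
The second term is nonnegative, and it vanishes on $\cW$ by \eqref{eq:adapted}. It remains to bound the oscillation of the first term over $\cB_R$. We have
\[
g_\theta^-(x)=\frac{2\eta}m\sum_{r=1}^m\EE_s\EE_{x'\sim\rho}\Bigl[\ind\{[\vartheta+s\Delta]_r^\top x>0\}\ind\{[\theta]_r^\top x'>0\}\,x^\top x'\,y(x')\Bigr].
\]
Let $g_0$ be the same expression with both indicators evaluated at $\theta_0$. Both functions are bounded by $2\eta Y$, so
\[
\bigl|\|g_\theta^--y\|_\rho^2-\|g_0-y\|_\rho^2\bigr|\le C\|g_\theta^--g_0\|_1\le C\sup_{v\in\cB_{CR}}\frac1m\sum_{r=1}^mP_r(v).
\]
Here $P_r(v)$ is the $\rho$-probability that the $r$-th indicators at $v$ and $\theta_0$ disagree. Write $X_r=\|[\theta_0]_r\|^2$ and $u=R/\sqrt m$. Assumption \ref{asu} gives $P_r(v)\le c_\rho\|[v-\theta_0]_r\|X_r^{-1/2}$. By the Cauchy--Schwarz inequality, the supremum is at most
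\[
\frac1m\sum_{r=1}^m\ind\{X_r\le u\}+Cu\Bigl(\frac1m\sum_{r=1}^m\frac{\ind\{X_r>u\}}{X_r}\Bigr)^{1/2}.
\]
For $t\le1$ and $d\ge2$, the Chernoff bound gives $\mathbb P(X_r\le t)\le(te^{1-t})^{d/2}\le et$. Hence $\EE[\ind\{X_r>u\}/X_r]\le1+e\log(1/u)$. Taking expectations and using Jensen's inequality completes the proof.
\end{proof}

\section{Proofs of Auxiliary Results}\label{sec:aux}

\subsection{Proof of Proposition \ref{prop:pair}}\label{pf:pair}

\begin{proof}
Since $f(\cdot;\theta)=0$, blocks $r$ and $r+N$ of $\theta^j$ are $w_r^{j,1}$ and $w_r^{j,-1}$. This gives the first equality in \eqref{eq:adapted}, and integrating in $s$ gives the second. The same blocks of $\nabla R_j(\theta^j)$ are
\[
-\frac2{\sqrt m}G[e_j](w_r^{j,1})\qquad\text{and}\qquad\frac2{\sqrt m}G[e_j](w_r^{j,-1}).
\]
Negating $y_j$ exchanges $w_r^{j,1}$ with $w_r^{j,-1}$ and negates $e_j$. After averaging over $j$, both blocks therefore equal $-2hV_r/\sqrt m=-4\eta V_r/m$. Thus $\avg_j\nabla R_j(\theta^j)\in\cW$. For $\theta\in\cW$, every vector $\phi_\theta(x)$ is orthogonal to $\cW$, so the matrix in \eqref{eq:alg} acts on $\cW$ as the identity.
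\end{proof}

\subsection{Computations on the Circle}

The vector $G[g](w)$ depends only on the angle $\beta$ of $w$, and we also write it as
\[
G[g](\beta)=\frac1{2\pi}\int_{\beta-\pi/2}^{\beta+\pi/2}g(\xi)x(\xi)\,d\xi .
\]
For bounded $g$, this gives
\begin{equation}\label{eq:Lip}
\|G[g](\beta)\|\le\|g\|_1,\qquad \|G[g](\beta)-G[g](\beta')\|\le\|g\|_\infty|\beta-\beta'| .
\end{equation}
Let $\nu(\beta)=x(\beta+\pi/2)$ and $S[g](\beta)=\frac1{2\pi}[g(\beta+\pi/2)+g(\beta-\pi/2)]$. For continuous $g$,
\begin{equation}\label{eq:dG}
G[g]'(\beta)=S[g](\beta)\nu(\beta),\qquad \nabla G[g](w)=\frac{S[g](\beta)}{\|w\|}\nu(\beta)\nu(\beta)^\top .
\end{equation}
If $\|w_r\|>\delta$, the angle $\beta_r^{j,s}$ and the norm of $w_r^{j,s}$ satisfy
\begin{equation}\label{eq:angle}
\beta_r^{j,s}=\beta_r+O(\delta^4),\qquad \|w_r^{j,s}\|=(1+O(\delta^4))\|w_r\| .
\end{equation}
Integrating \eqref{eq:dG} along the segment $s\mapsto w_r^{j,s}$ then gives
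\begin{equation}\label{eq:Vint}
V_r=\avg_j\EE_s\biggl[\frac{S[e_j](\beta_r^{j,s})}{\|w_r^{j,s}\|}\,\nu(\beta_r^{j,s})\nu(\beta_r^{j,s})^\top\biggr]G_j(\beta_r),
\end{equation}
and the same formula holds for $\hat V_r$ with $\hat e_j$. Writing $\hat f_j$ as in \eqref{eq:adapted} and using \eqref{eq:angle}, we also obtain
\begin{equation}\label{eq:hatbar}
\|\hat e_j\|_\infty+\|\bar e_j\|_\infty\le C,\qquad \|\hat e_j-\bar e_j\|_1\le C\delta^4,\qquad |\hat L-\bar L|\le C\delta^4 .
\end{equation}

Next, let $y(\xi)=e^{4i\xi}+\delta e^{6i\xi}$. For real linear functionals $A_1,A_2$, extended to complex functions by linearity,
\begin{equation}\label{eq:complex}
\avg_jA_1(y_j)A_2(y_j)=\re\bigl[A_1(y)\overline{A_2(y)}\bigr].
\end{equation}
Let $c_l=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}e^{ilu}\cos u\,du$ for integer $l$. For even $l$, we have $c_l=(-1)^{l/2}/(\pi(1-l^2))$. Integration by parts gives
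\begin{equation}\label{eq:GF}
G[e^{il\xi}](\beta)=c_le^{il\beta}\bigl(x(\beta)+il\,\nu(\beta)\bigr).
\end{equation}
We have $\bar f_j=\mathcal Ky_j$ for the linear operator $(\mathcal Kg)(x)=2\eta\avg_r\ind\{x^\top w_r>0\}\,x^\top G[g](w_r)$. By \eqref{eq:complex} and \eqref{eq:GF},
\begin{equation}\label{eq:matrix}
\bar L=\|y-\mathcal Ky\|_\rho^2,\qquad
\EE_\rho\bigl[e^{-il\xi}\,\mathcal Ke^{ik\xi}\bigr]=2\eta\,c_kc_l(1+kl)\avg_re^{i(k-l)\beta_r}.
\end{equation}
Note that $34\eta c_4^2=\kappa$ and $74\eta c_6^2=\kappa'$. If the empirical distribution of the angles is replaced by the uniform one, $\mathcal Ky$ therefore becomes
\begin{equation}\label{eq:unif}
f_\circ=\kappa e^{4i\xi}+\kappa'\delta e^{6i\xi}.
\end{equation}

Finally, define
\begin{align*}
J_j(\beta,\beta')&=\bigl(\nu(\beta)^\top G_j(\beta)\bigr)\bigl(\nu(\beta)^\top G_j(\beta')\bigr),\\
\Gamma(\beta,\beta')&=\frac\eta\pi\sgn\bigl(\sin(\beta-\beta')\bigr)\avg_jJ_j(\beta,\beta'),\\
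v(\beta)&=\avg_jG_j'(\beta)^\top G_j(\beta)+\avg_r\Gamma(\beta,\beta_r).
\end{align*}
The labels are $\pi$-periodic, so $G_j(\beta+\pi)=-G_j(\beta)$. Hence $J_j$ changes sign when either argument is shifted by $\pi$, and $\Gamma$ is $\pi$-periodic in each argument.

\begin{lemma}[Angular Velocity]\label{lem:v}
Uniformly in $\beta$, we have $v(\beta)=v_*(\beta)+O(\delta D)$, where
\[
v_*(\beta)=\gamma\sum_{q\ge1}a_q\im\bigl(\zeta_qe^{2iq\beta}\bigr).
\]
Moreover, $\cE$ is Lipschitz in the angles, and $M\,\partial\cE/\partial\beta_r=-4v_*(\beta_r)/\gamma$ whenever the angles are distinct modulo $\pi$.
\end{lemma}

\begin{proof}
For $\delta=0$, equations \eqref{eq:complex} and \eqref{eq:GF} show that $\Gamma(\beta,\beta')=\Gamma_0(\beta-\beta')$, where
\begin{align*}
\Gamma_0(u)&=\frac{4\eta c_4^2}\pi\sgn(\sin u)\,(\sin4u\sin u+4\cos4u\cos u)\\
&=\frac{2\eta c_4^2}\pi\sgn(\sin u)\,(5\cos3u+3\cos5u)=\gamma\sum_{q\ge1}a_q\sin2qu .
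\end{align*}
The last equality uses $\int_0^\pi\cos ku\sin2qu\,du=4q/(4q^2-k^2)$ for odd $k$. By Dirichlet's theorem it holds at every $u$, including the jumps.

Let $v_\circ$ be the function $v$ with the empirical distribution of the angles replaced by the uniform one. Since $\nu(\beta)^\top x(\beta')=\sin(\beta'-\beta)$, we have
\[
v_\circ(\beta)=\re\bigl[S[y-f_\circ](\beta)\,\overline{\nu(\beta)^\top G[y](\beta)}\bigr].
\]
By \eqref{eq:GF} and \eqref{eq:unif},
\[
S[y-f_\circ](\beta)=\frac{(1-\kappa)e^{4i\beta}-\delta(1-\kappa')e^{6i\beta}}\pi,\qquad
\nu(\beta)^\top G[y](\beta)=\frac i\pi\Bigl(-\frac4{15}e^{4i\beta}+\frac{6\delta}{35}e^{6i\beta}\Bigr).
\]
Thus $v_\circ(\beta)=\gamma a_1p\delta\sin2\beta$ by \eqref{eq:p}, and $v_*(\beta)=v_\circ(\beta)+\avg_r\Gamma_0(\beta-\beta_r)$. As $\Gamma_0$ has mean zero, $v(\beta)-v_*(\beta)$ is the difference between the empirical and uniform averages of
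\[
\beta'\mapsto\Gamma(\beta,\beta')-\Gamma_0(\beta-\beta').
\]
This function is $\pi$-periodic, with total variation $O(\delta)$ over a period. Lemma \ref{lem:kl} gives the first assertion.

For the second, let $\Psi(u)=\sum_q(a_q/q)\cos2qu$, which is a primitive of the bounded function $-2\Gamma_0/\gamma$. Then
\[
\cE=\avg_{r,r'}\Psi(\beta_r-\beta_{r'})+2a_1p\delta\avg_r\cos2\beta_r+a_1p^2\delta^2,
\]
and it remains to differentiate.
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:init}, \ref{lem:red} and \ref{lem:loss}}

\begin{proof}[Proof of Lemma \ref{lem:init}]
The variables $X_r=\|[\theta_0]_r\|^2$, $r\in[N]$, are independent and exponential with mean one. We have $\mathbb P(X_r<4\delta^2)\le4\delta^2$. The variable $\ind\{X_r\ge4\delta^2\}/X_r$ has mean at most $2\log(1/\delta)$ and second moment at most $\delta^{-2}$. By Chebyshev's inequality, the first three bounds hold except with probability $C/(m\delta^2)$.

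Conditionally on the norms, the angles are independent and uniform. Hence $\EE D^3\le C/M$. Also, $\mathcal Ky$ is an average of $M$ independent bounded functions with mean $f_\circ$, so $\EE\|\mathcal Ky-f_\circ\|_\rho^2\le C/M$. By Markov's inequality, $D^3\le\delta^4$ and $\|\mathcal Ky-f_\circ\|_\rho\le\delta^2$ except with probability $C/(m\delta^4)\le Cm^{-1/2}$. Since $\|y-f_\circ\|_\rho^2=(1-\kappa)^2+O(\delta^2)$, the bound on $\bar L$ follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:red}]
If $\|w_r\|>\delta$, then \eqref{eq:robust}, \eqref{eq:angle} and \eqref{eq:Vint} give
\[
\|\widetilde V_r\|\le C/\|w_r\|+\delta^3,\qquad |x(\beta_r)^\top\widetilde V_r|\le C\delta^3 .
\]
One step thus changes $\|w_r\|$ by at most $C\tau\delta^3+C\tau^2\delta^{-3}\le C\tau\delta^3$, and $T$ such steps change it by at most $C\delta^2$. A step that starts with $\|w_r\|\le\delta$ has length at most $C\tau/h\le\delta$. The assertions on $\|w_r(t)\|$ and $\|\dot w_r\|$ follow by induction.

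The functions $f(\cdot;\theta^j)$ and $\hat f_j$ are averages of the same bounded terms, over $[N]$ and $\cI$ respectively. Hence $\|e_j-\hat e_j\|_\infty\le C\delta^2$. At each iterate, \eqref{eq:Vint} and \eqref{eq:hatbar} then give $\|V_r-\hat V_r\|\le C\delta^2/\|w_r\|$ and $|L-\bar L|\le C\delta^2$. During one step, the angles $\beta_r$ and $\beta_r^{j,s}$ with $r\in\cI$ move by $O(\tau/\delta^2)$. So $\hat e_j$ and $\bar e_j$ change by $O(\tau/\delta^2)$ in $L_1(\rho)$. Consequently $\bar L$ changes by $O(\delta^8)$ and, by \eqref{eq:V} and \eqref{eq:Lip}, $\hat V_r$ changes by $O(\tau/(h\delta^2))=O(\delta^3)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:loss}]
The operator $\mathcal K$ has norm at most $2\eta$, so $\bar L=\|e^{4i\xi}-\mathcal Ke^{4i\xi}\|_\rho^2+O(\delta)$. For even $l$, we have $|c_l(1+4l)|=|F(l)|/\pi$. By \eqref{eq:matrix}, the Fourier coefficient of $\mathcal Ke^{4i\xi}$ at frequency $4$ is $\kappa$, and those at the frequencies $4\pm2q$ have moduli $\kappa|F(4\pm2q)||z_q|/F(4)$. Parseval's identity gives $\bar L\ge(1-\kappa)^2+\kappa^2\sum_q\lambda_q|z_q|^2-C\delta$. Replacing $z_1$ by $\zeta_1$ costs $O(\delta)$.
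\end{proof}

\subsection{Proof of Lemma \ref{lem:lyap}}

\begin{proof}
The bound on $H-\eta\gamma\cE$ is \eqref{eq:hatbar}. The function $\hat L$ is continuously differentiable on admissible configurations. The Jacobian of $w_r^{j,\pm1}$ is the symmetric matrix $I\pm h\nabla G_j(w_r)$, so
\[
M\nabla_{w_r}\hat L=-4\eta(\hat V_r+\hat U_r),\qquad
\hat U_r=\avg_j\nabla G_j(w_r)\,\frac{G[\hat e_j](w_r^{j,1})+G[\hat e_j](w_r^{j,-1})}2 .
\]
Here $\hat U_r$ is the term that backpropagation omits. Let $u(\beta)=\avg_jG_j'(\beta)^\top G[\bar e_j](\beta)$. By \eqref{eq:Lip}, \eqref{eq:dG}, \eqref{eq:angle} and \eqref{eq:hatbar},
\[
\|w_r\|\,\hat U_r=u(\beta_r)\nu(\beta_r)+O(\delta^4).
\]

Next, let $\Pi(\beta,\beta')=\EE_\rho[\ind\{x(\beta)^\top x>0\}\ind\{x(\beta')^\top x>0\}\,xx^\top]$. Then
\[
\bar L=\avg_j\Bigl[\|y_j\|_\rho^2-4\eta\avg_r\|G_j(\beta_r)\|^2+4\eta^2\avg_{r,r'}G_j(\beta_r)^\top\Pi(\beta_r,\beta_{r'})G_j(\beta_{r'})\Bigr].
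\]
The matrix $\Pi$ is Lipschitz and satisfies $\Pi(\beta,\beta)=I/4$. For $\beta-\beta'\notin\pi\mathbb Z$,
\[
\partial_\beta\Pi(\beta,\beta')=-\frac1{2\pi}\sgn\bigl(\sin(\beta-\beta')\bigr)\,\nu(\beta)\nu(\beta)^\top .
\]
Hence $\bar L$ is Lipschitz in the angles. When they are distinct modulo $\pi$,
\[
M\,\partial\bar L/\partial\beta_r=-4\eta\bigl(u(\beta_r)+v(\beta_r)\bigr).
\]
Combine these formulas with Lemma \ref{lem:v} and $\nabla_{w_r}\beta_r=\nu(\beta_r)/\|w_r\|$. The terms in $u$ cancel, and we obtain, for almost every admissible configuration,
\[
\bigl\|M\nabla_{w_r}H+4\eta\hat V_r\bigr\|\le C(\delta D+\delta^4)/\|w_r\| .
\]
The quantities $\hat V_r$, $D$ and $\|w_r\|$ are continuous. Mollifications of the locally Lipschitz function $H$ therefore satisfy this bound at every point, up to an error that tends to zero locally uniformly. Integrating along any segment of the path and passing to the limit proves the lemma. In particular, angles may coincide along the path.
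\end{proof}

\subsection{Proof of Lemma \ref{lem:speed}}

\begin{proof}
Let $X=\avg_re^{-2i\beta_r}\|w_r\|\,\nu(\beta_r)^\top\hat V_r$. By the Cauchy--Schwarz inequality, $|X|^2\le3\avg_r\|\hat V_r\|^2$. It suffices to bound $|X|$ from below.

\vskip4pt
\noindent{\bf Symmetrization.} Since $\sigma(u)+\sigma(-u)=|u|$,
\[
S[\hat f_j](\beta)=-\frac\eta\pi\avg_{r'}\EE_{s'}\bigl[\sgn\sin(\beta-\beta_{r'}^{j,s'})\bigr]\,\nu(\beta)^\top G_j(\beta_{r'}).
\]
Substitute this into the formula \eqref{eq:Vint} for $\hat V_r$, and apply \eqref{eq:angle} to every factor except the sign. This gives
\[
\|w_r\|\,\nu(\beta_r)^\top\hat V_r=v(\beta_r)+\frac\eta\pi\avg_j\avg_{r'}Z^j_{rr'}J_j(\beta_r,\beta_{r'})+O(\delta^4),
\]
where, with $s$ and $s'$ independent,
\[
Z^j_{rr'}=\EE_{s,s'}\bigl[\sgn\sin(\beta_r^{j,s}-\beta_{r'}^{j,s'})\bigr]-\sgn\sin(\beta_r-\beta_{r'}).
\]
The matrix $Z^j$ is antisymmetric and has entries of modulus at most $2$. Its $(r,r')$ entry vanishes unless $\beta_r-\beta_{r'}$ is within $O(\delta^4)$ of $\pi\mathbb Z$. By antisymmetry, its contribution to $X$ is
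\[
\frac\eta{2\pi}\avg_j\avg_{r,r'}Z^j_{rr'}\bigl[e^{-2i\beta_r}J_j(\beta_r,\beta_{r'})-e^{-2i\beta_{r'}}J_j(\beta_{r'},\beta_r)\bigr].
\]
The bracket is Lipschitz and vanishes when $\beta_r-\beta_{r'}\in\pi\mathbb Z$, so this contribution is $O(\delta^4)$. By Lemma \ref{lem:v},
\[
X=\avg_re^{-2i\beta_r}v_*(\beta_r)+O(\delta D+\delta^4).
\]

\noindent{\bf The Unstable Mode.} With $z_0=1$, and using $a_q\to0$ to rearrange the partial sums,
\begin{align*}
\frac{2i}\gamma\avg_re^{-2i\beta_r}v_*(\beta_r)
&=\sum_{q\ge1}a_q\bigl(\zeta_q\overline{z_{q-1}}-\overline{\zeta_q}\,z_{q+1}\bigr)\\
&=a_1\zeta_1+\sum_{q\ge1}(a_{q+1}-a_q)\overline{\zeta_q}\,\zeta_{q+1}-a_2p\delta\zeta_2 .
\end{align*}
The first term has modulus at least $2.285|\zeta_1|$. By Lemma \ref{lem:num}, the sum has modulus at most $\sqrt{5.15\cdot1.01}\,|\zeta_1|\le2.281|\zeta_1|$. The last term is $O(\delta|\zeta_1|)$, because $\cE\le0$. Hence $|X|\ge c|\zeta_1|-C(\delta D+\delta^4)$.
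\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[Koksma and LeVeque]\label{lem:kl}
Let $g$ be $\pi$-periodic, with total variation $\mathrm{TV}(g)$ on $[0,\pi]$. For any finite family of angles $\beta_r$,
\[
\Bigl|\avg_rg(\beta_r)-\frac1\pi\int_0^\pi g\Bigr|\le\mathrm{TV}(g)\Bigl(\frac6{\pi^2}\sum_{q\ge1}\frac{|\avg_re^{-2iq\beta_r}|^2}{q^2}\Bigr)^{1/3}.
\]
\end{lemma}
\begin{proof}
Apply Theorems 5.1 and 2.4 in Chapter 2 of \citet{kn} to the points $\beta_r/\pi$ modulo $1$.
\end{proof}

\begin{lemma}[Coupling of Adjacent Modes]\label{lem:num}
Let $(\zeta_q)_{q\ge1}$ be a bounded sequence with $\sum_q(a_q/q)|\zeta_q|^2\le0$. Then
\[
\Bigl(\sum_{q\ge1}|a_{q+1}-a_q|\,|\zeta_q|\,|\zeta_{q+1}|\Bigr)^2\le5.15\,|\zeta_1|^2\sum_{q\ge1}\lambda_q|\zeta_q|^2 .
\]
\end{lemma}
\begin{proof}
If $\zeta_1=0$, the whole sequence vanishes. Otherwise, rescale it so that $|\zeta_1|=1$. Define nonnegative numbers $u_q$, $k_q$, $\mu_q$ by
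\[
u_q^2=\frac{|a_q|\,|\zeta_q|^2}{q|a_1|},\qquad
k_q^2=a_1^2\,q(q+1)\frac{(a_{q+1}-a_q)^2}{|a_qa_{q+1}|},\qquad
\mu_q=\frac{q|a_1|\lambda_q}{|a_q|}.
\]
Then $u_1=1$ and $\Sigma:=\sum_{q\ge2}u_q^2\le1$. The claim becomes $(\sum_qk_qu_qu_{q+1})^2\le5.15\sum_q\mu_qu_q^2$. We use the following bounds.
\[
\begin{array}{c|cccc}
 & q=1 & q=2 & q=3 & q\ge4\\\hline
k_q^2\le & 43.54 & 11.22 & 33.6 & 12.7\\
\mu_q\ge & 7.404 & 2.97 & 10.9 & 3.55
\end{array}
\]
The bounds on $k_1,\ldots,k_4$ and $\mu_1,\mu_2,\mu_3$ follow by substitution from \eqref{eq:coef}, which gives
\[
(a_1,\ldots,a_5)=\Bigl(-\frac{16}7,\ \frac{32}{21},\ \frac{272}{99},\ \frac{192}{143},\ \frac{432}{455}\Bigr).
\]
For $q\ge4$, we have $\lambda_q\ge a_q^2/(2F(4)^2)$ and $qa_q\ge4$, so $\mu_q\ge\frac{32}7\cdot\frac{225}{289}>3.55$. For $q\ge5$, the ratio $a_q/a_{q+1}$ lies between $1$ and the corresponding ratio for the sequence $q/(4q^2-25)$. The function $(t-1)^2/t$ increases for $t\ge1$. With $P=4q(q+1)\ge120$, we therefore get
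\[
k_q^2\le a_1^2\,\frac{(P+25)^2}{(P-15)(P-35)}\le\frac{256}{49}\cdot\frac{145^2}{105\cdot85}<12.7 .
\]

Now apply the Cauchy--Schwarz inequality with weight $1.2$ on $u_3^2$. This gives
\[
\Bigl(\sum_qk_qu_qu_{q+1}\Bigr)^2\le(\Sigma+0.2u_3^2)\,Q,\qquad
Q=43.54+9.35u_2^2+33.6u_3^2+12.7\sum_{q\ge4}u_q^2 .
\]
Since $\Sigma\le1$, we have $Q\le77.2$ and $\Sigma Q\le38.13+5.41\Sigma+(Q-43.54)$. The right-hand side is thus at most
\[
38.13+14.76u_2^2+54.45u_3^2+18.11\sum_{q\ge4}u_q^2 .
\]
By the table, each coefficient is at most $5.15\mu_q$, which proves the claim.
\end{proof}

\end{document}
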